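# Exact Equilibria of Two-Strategy Anonymous Games in Smoothed Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computing a Nash equilibrium of a two-strategy anonymous game to exponential accuracy is PPAD-complete. We show that a small amount of noise makes the problem solvable in quasi-polynomial time. Take any $n$-player two-strategy anonymous game with payoffs in $[0,1]$, and add to every payoff an independent uniform variable from $[-\sigma,\sigma]$. With probability at least $1-\eta$, our algorithm finds in time $\exp(\log^{O(1)}(n/\sigma\eta))$ the supports of an exact Nash equilibrium of the perturbed game, and a point from which Newton's method converges to it quadratically. The running time rests on a structural theorem: the perturbed game may have exponentially many equilibria, but it is likely to have one whose condition number is quasi-polynomial. The proof combines a shattering argument with Fourier analysis of random subset sums.

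## 1 Introduction

Finding a Nash equilibrium is PPAD-complete [11, 6]. For many optimization problems, worst-case hardness disappears when the input is perturbed at random [21, 3], and there are results of this kind for coordination games, where local search applies [5]. General two-player games behave differently. They stay hard under inverse-polynomial noise [6], and even under noise of constant size [4]. Attias et al. [2] give a smoothed analysis of homotopy methods for games in normal form, but with many players the normal form is itself exponentially large.

A basic class of succinct games with many players is that of *anonymous* games. Here a payoff depends on the player's own strategy and on how many others choose each strategy. For two strategies, Daskalakis and Papadimitriou [12] gave an approximation scheme. Daskalakis [10] made it efficient by showing that some approximate equilibrium has either few randomizing players or a single mixed strategy shared by all of them. After further work [13, 15], the running time stands at $\mathrm{poly}(n)\cdot(1/\epsilon)^{O(\log 1/\epsilon)}$; see also [9].

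These algorithms are of no help at high accuracy. Chen, Durfee and Orfanou [7] proved PPAD-completeness at exponentially small error for a constant number of strategies. Liu [18] recently proved it for two strategies at error $2^{-n^c}$, for every fixed rational $c>0$. Both reductions need payoffs of very high precision, which raises the following question: *Does the hardness of anonymous games survive random noise in the payoffs?*

For two strategies and independent uniform noise on every payoff, we show that it does not, in the following sense. Let the noise have inverse-polynomial size. Then:

(a) with high probability the game has an equilibrium at which all inequalities are strict and the indifference equations have a nonsingular Jacobian, with inverse quasi-polynomial margins (Theorem 3.1);

(b) whenever a game has such an equilibrium, an exact equilibrium can be found in quasi-polynomial time (Theorem 3.2).

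Equilibria may be irrational, so we find one by producing its supports and a starting point for Newton's method. The first $m$ digits then cost time polynomial in $m$ and the size of that output. In particular, the perturbed problem is not PPAD-hard unless PPAD has randomized quasi-polynomial algorithms.

The power of the logarithm in our bound is very large, and we have not tried to reduce it. We prove no lower bound, and we do not treat three or more strategies. A polynomial bound would give a randomized FPTAS, and there is evidence against an FPTAS once there are three or more strategies [18, 8].

**Overview of Techniques:** Fix the law of the number of players choosing strategy 2. Each player then has a short menu of strategies that are consistent with this law and are best responses. We call these her *branches*. For all but polylogarithmically many players, the branches vary smoothly with the law. An equilibrium selects branches which together reproduce the law.

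Generic equilibria are regular [16]. If there were only quasi-polynomially many selections, a quantitative form of this fact and a union bound would prove (a). But there can be exponentially many. We show that every selection is of one of two kinds, or is a combination of the two:

(i) it belongs to a list of quasi-polynomial size that depends only on the leading bits of the payoffs;

(ii) it contains many groups of players who can switch branches, in many ways, with almost no total effect.

The union bound handles (i). In (ii) we give up the equilibrium we started from and construct another. The total effects available to a group fill a small ball. We use one group after another to reach a very accurate approximate equilibrium at which a few chosen players face a prescribed expected count. Tilting their payoff tables around that count preserves the approximate equilibrium and changes the Jacobian. The noise supplies such tilts, and so makes the Jacobian well conditioned.

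The division into small and large variance comes from [10], and dynamic programming over power sums from [13]. The expansion of the logarithm of the generating function is used as in [15, 9]. The counting argument of Section 5 is adapted from Alon et al. [1]. Our use of groups is a form of the absorbing method [20], and their analysis is related to work on random subset sums and discrepancy [19, 17].

## 2 Definitions and Notation

There are $n\ge2$ players. Player $i$ has payoff tables $u^i_1,u^i_2$ on $\{0,\dots,n-1\}$, whose argument is the number of other players choosing strategy 2. Only the *gain table* $g_i=u^i_2-u^i_1$ matters, and we assume $|g_i(m)|\le3$. Algorithms read the binary digits of the payoffs as needed.

A profile $x\in[0,1]^n$ lists the probabilities of strategy 2. Let $S_{-i}$ be the resulting count among the players other than $i$, and put
$$F_i(x)=\mathbb E\,g_i(S_{-i}),\qquad V(x)=\sum_i x_i(1-x_i).$$
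The profile is a Nash equilibrium if $F_i(x)>0$ implies $x_i=1$ and $F_i(x)<0$ implies $x_i=0$. Let $M=\{i:0<x_i<1\}$ and $J(x)=(\partial F_i/\partial x_j)_{i,j\in M}$.

Norms are Euclidean or operator norms unless marked otherwise. Logarithms are in base 2, and "poly" stands for $n^{O(1)}$ with an absolute exponent.

**Definition 2.1** For $0<\kappa\le 1/2$, a profile is *$\kappa$-regular* if $x_i\in[\kappa,1-\kappa]$ for $i\in M$, $F_i\le-\kappa$ when $x_i=0$, $F_i\ge\kappa$ when $x_i=1$, and $\|J^{-1}\|\le1/\kappa$. It is a *$\kappa$-certificate* if in addition $|F_i|\le(\kappa/n)^{c_0}$ for all $i\in M$.

Here $c_0$ is a large absolute constant. The second derivatives of the $F_i$ are bounded, so the Newton–Kantorovich theorem gives the following.

**Fact 2.2** Newton's method for the equations $F_i=0$, $i\in M$, started at a $\kappa$-certificate, converges quadratically to a $\kappa/2$-regular Nash equilibrium with the same supports.

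We next describe the count by its power sums. Write $\ell_p(z)=1-p+pz$. We work in one of two *regimes*. Each has one or two intervals, called *sides*, and a set $\mathcal A$ of $n$-th roots of unity.

| Regime | Side | $\omega(p)$ | $\nu(z)$ | $e(p)$ | $\mathcal A$ |
|---|---|---|---|---|---|
| large variance | $[0,1]$ | $p/4$ | $4(z-1)$ | 0 | roots with $\lvert z-1\rvert\le1/8$ |
| small variance | $[0,1/16]$ | $4p$ | $(z-1)/4$ | 0 | all roots |
| small variance | $[15/16,1]$ | $4(1-p)$ | $(z^{-1}-1)/4$ | 1 | all roots |

For $p$ in a side $s$ and $z\in\mathcal A$ we have $\ell_p=z^{e(p)}(1+\omega(p)\nu_s)$, with $0\le\omega\le1/4$ and $|\nu_s|\le1/2$. Let $\mathcal Y$ be the space of square-summable real vectors indexed by pairs $(s,j)$, where $s$ is a side and $j\ge1$. Let $\phi(p)\in\mathcal Y$ have coordinates $\omega(p)^j$ on the side containing $p$, and zeros elsewhere. For a table $g$ and a function $H$ on $\mathcal A$, put
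$$g[H]=\frac1n\sum_{z\in\mathcal A}H(z)\sum_{m=0}^{n-1}g(m)z^{-m}.$$

A *context* is a tuple $\vartheta=(C,x_C,n_1,y)$. It consists of a set $C$ of players, called the *core*, their strategies, an integer $0\le n_1\le n$, and a vector $y\in\mathcal Y$ with $\|y\|\le n$. It defines
$$\Gamma_\vartheta=z^{n_1}\exp\Big(\sum_{s,j}\frac{(-1)^{j+1}}{j}\,y_{s,j}\,\nu_s^j\Big),\qquad G_\vartheta=\Gamma_\vartheta\prod_{c\in C}\ell_{x_c},$$
and we require $|\Gamma_\vartheta|\le2$ on $\mathcal A$. For $p$ in a side and $c\in C$, let
$$h_i(\vartheta,p)=g_i[G_\vartheta/\ell_p],\qquad f_c(\vartheta)=g_c\Big[\Gamma_\vartheta\prod_{c'\in C\setminus c}\ell_{x_{c'}}\Big].$$

Suppose all players outside $C$ have strategies in the sides. The context $\vartheta(x)$ has $n_1=\sum_{i\notin C}e(x_i)$ and $y=\sum_{i\notin C}\phi(x_i)$, and $G_{\vartheta(x)}$ is then the generating function of the count. Fourier inversion gives
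$$F_i(x)\approx h_i(\vartheta(x),x_i)\quad(i\notin C),\qquad F_c(x)\approx f_c(\vartheta(x))\quad(c\in C).\tag{1}$$
These are identities in the small-variance regime. In the other regime the error, in the values and in the first derivatives, is at most $\mathrm{poly}\cdot e^{-V(x)/128}$. This follows from
$$|\ell_p(z)|^2=1-p(1-p)|z-1|^2.\tag{2}$$

The functions $h_i$ and $f_c$ have derivatives of any fixed order bounded by poly, and differentiating in $y_{s,j}$ gains a factor $2^{-j}$. The $j$-th coordinates of $\phi$ and $\phi'$ are $O(2^{-j})$. Hence, for $b\ge\log n$, any set of contexts with $|C|\le q$ contains $2^{O(b(b+q))}$ *representatives* that reproduce all these functions to within $\mathrm{poly}\cdot2^{-b}$. To obtain them, round $x_C$ and the first $b$ coordinates on each side, and keep one context from each class.

The *statistic* of a player at strategy $p$ is
$$a_i(\vartheta,p)=\big(e(p),\ \phi(p),\ X_i\big),\qquad X_i=-\frac{\phi'(p)\otimes\nabla h_i(\vartheta,p)}{\partial_ph_i(\vartheta,p)}.$$
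The gradient is taken in $(y,x_C)$, and we set $X_i=0$ if $p\in\{0,1\}$.

Let $\tilde J(x)$ be the Jacobian, on $M$, of the right-hand sides of (1). Let $R(x)$ be the operator on $\mathcal Y\oplus\mathbb R^{C\cap M}$ whose first block row is $\sum_{i\notin C}X_i-[\,I\ \ 0\,]$ and whose other rows are $\nabla f_c$, $c\in C\cap M$. The players outside the core enter $R(x)$ only through the sum of their statistics.

**Lemma 2.3** (a) We have $\tilde J=\Lambda+B$, where $\Lambda$ is diagonal with entries $\partial_ph_i$ outside the core and $1$ on it. For every $l$, the non-core columns of $B$ are within $\mathrm{poly}\cdot2^{-l}$ of a matrix of rank at most $2l$.

(b) If $|\partial_ph_i|\ge\theta$ on $M\setminus C$, with $0<\theta\le1$, then $1+\|\tilde J^{-1}\|$ and $1+\|R^{-1}\|$ agree up to a factor $(n/\theta)^{O(1)}$.

*Proof:* For $j\notin C$, the chain rule gives $B_{ij}=\langle\nabla_yh_i,\phi'(x_j)\rangle$, with $f_i$ in place of $h_i$ if $i\in C$. Keeping $l$ coordinates on each side proves (a).

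For (b), treat $y$ as an independent variable and take the Jacobian of the functions $\sum_{i\notin C}\phi(x_i)-y$, $h_i$ and $f_c$. Eliminating $y$, with pivot $-I$, gives $\tilde J$. Eliminating the non-core strategies, with pivot $\mathrm{diag}(\partial_ph_i)$, gives $R$. Both pivots have inverses of norm at most $1/\theta$, so the block inversion formula proves the claim. ∎

## 3 Statement of Results

### 3.1 A Probabilistic Theorem

A *$\sigma$-perturbation* of a game adds to each of its $2n^2$ payoffs an independent uniform variable from $[-\sigma,\sigma]$. The following theorem is proved in Sections 4–6.

**Theorem 3.1** There is an absolute constant $c$ with the following property. Let $0<\sigma\le1$ and $0<\eta\le1/2$, and take any two-strategy anonymous game with payoffs in $[0,1]$. With probability at least $1-\eta$, its $\sigma$-perturbation has a $\kappa$-regular Nash equilibrium with $\kappa=2^{-\log^c(n/\sigma\eta)}$.

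### 3.2 The Algorithm

**Theorem 3.2** There is a deterministic algorithm that, given a two-strategy anonymous game with gains in $[-3,3]$ and a number $\kappa$, runs in time $2^{\log^{O(1)}(n/\kappa)}$ and either outputs a $(\kappa/n)^{O(1)}$-certificate or reports failure. It does not fail if the game has a $\kappa$-regular Nash equilibrium.

*Proof of Theorem 3.2:* Let $x^*$ be such an equilibrium. Let $\delta$ be a power of two close to $(\kappa/n)^{c_1}$, for a large constant $c_1$. Use the large-variance regime if $V(x^*)\ge1000\log(1/\delta)$, and the other regime otherwise. The error in (1) is then at most $\delta$.

Put in the core the players whose strategies lie in no side. There are none in the large-variance regime, and at most $18V(x^*)=O(\log1/\delta)$ in the other. Add the remaining mixed players with $|\partial_ph_i|\le\kappa/4$. There are $O(\log(n/\kappa))$ of these, since otherwise Lemma 2.3(a) would give a unit vector $v$ supported on them with $\|Jv\|<\kappa$.

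The algorithm guesses the regime, the core and $n_1$. It also guesses $x_C$ and the first $l=2\log(1/\delta)$ coordinates of $y$ on each side, as multiples of $\delta$. For the guessed context $\vartheta$, it allows a non-core player the following strategies:

- $p=0$ if $h_i(\vartheta,0)\le-\kappa/2$, and $p=1$ if $h_i(\vartheta,1)\ge\kappa/2$;
- any multiple $p$ of $\delta$ in a side with $\kappa/2\le p\le1-\kappa/2$, $|h_i(\vartheta,p)|\le\sqrt\delta$ and $|\partial_ph_i(\vartheta,p)|\ge\kappa/8$.

It truncates each statistic at index $l$ and rounds its entries to multiples of $\delta$. A sum of such vectors takes $2^{\log^{O(1)}(n/\kappa)}$ values. By dynamic programming over the players, the algorithm stores one allowed profile for each attainable sum. It tests whether any stored profile is a certificate.

Consider the correct guess. The rounding of $x^*$ is allowed, so some stored profile $x$ has the same sum. Then $\vartheta(x)$ and $R(x)$ are within $(n/\kappa)^{O(1)}\delta$ of $\vartheta(x^*)$ and $R(x^*)$. The variance is determined by the core and the first two power sums, so (1) remains accurate at $x$.

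It follows that $x$ satisfies the inequalities of Definition 2.1 with margin $\kappa/4$, and that $|F_i(x)|\le2\sqrt\delta$ for its mixed players. Two applications of Lemma 2.3(b) give $\|J(x)^{-1}\|\le(n/\kappa)^{c_2}$, where $c_2$ does not depend on $c_1$. For large $c_1$, the profile $x$ is a $(\kappa/n)^{c_2}$-certificate. All the tests have slack, so finite precision suffices. ∎

Running this algorithm for $\kappa=1/2,1/4,\dots$ gives the main result.

**Theorem 3.3** There is a deterministic algorithm with the following property. For every two-strategy anonymous game with payoffs in $[0,1]$, every $0<\sigma\le1$ and every $0<\eta\le1/2$, with probability at least $1-\eta$ over the $\sigma$-perturbation it halts within time
$$2^{\log^{O(1)}(n/\sigma\eta)}.$$
Whenever it halts, it outputs a certificate for an exact Nash equilibrium of the perturbed game.

## 4 Overview of the Proof of Theorem 3.1

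We may assume that $n$ exceeds $1/\sigma$, $1/\eta$ and any absolute constant. To arrange this, add players whose random gains lie in $[-3,-1]$, and extend the old tables by further random entries. The new players always choose strategy 1, so a regular equilibrium of the larger game restricts to one of the original game.

Condition on the noise in the tables $u_1^i$. Now $g$ is uniform on a cube in $[-3,3]^{n^2}$ of side at least $1/n$, and we aim for failure probability $1/n$.

Cutting every edge into $2^b$ equal parts divides the cube into *$b$-cells*. We will use the following observation.

**Fact 4.1** If $g$ is uniform on a $b$-cell, then adding an independent random vector of $\ell_1$-norm at most $v$ changes its law by at most $n2^bv$ in total variation.

**Charts and branches.** The laws of sums of $n$ independent indicators have an $\epsilon$-cover in total variation, consisting of such laws, of size $n^2+n(1/\epsilon)^{O(\log^2 1/\epsilon)}$ [14]. Put $L_0=\lceil\log n\rceil^2$ and $\tau=n^{-22}$.

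A *chart* is a regime together with the generating function $G^\circ$ of a member of the cover for $\epsilon=2^{-L_0}$. There are $2^{O(\log^6n)}$ charts. A context *lies in* the chart if $|G_\vartheta-G^\circ|\le2^{-L_0/2}$ on $\mathcal A$.

Let $\bar g$ be the center of the $L_0$-cell of $g$, and let $h_i^\circ(p)=\bar g_i[G^\circ/\ell_p]$. Player $i$ is *stable* in the chart if $|h_i^\circ|\ge\tau$ at the endpoints of the sides and $|h_i^\circ|+|(h_i^\circ)'|\ge\tau$ throughout the sides. Her *mixed branches* are the zeros of $h_i^\circ$ in the sides. She also has the branch $0$ if $h^\circ_i(0)<0$, and the branch $1$ if $h_i^\circ(1)>0$.

The branches of a stable player are $1/\mathrm{poly}$ apart, so there are at most poly of them. For every game in the $L_0$-cell and every context in the chart, a mixed branch continues to a unique nearby zero $p_i(\vartheta)$ of $h_i(\vartheta,\cdot)$. At this zero, $|\partial_ph_i|\ge\tau/2$ and $X_i$ is the derivative of $\phi(p_i(\vartheta))$. The statistic of a branch, and its first two derivatives in $(y,x_C,g_i)$, are bounded by poly. Pure branches stay in place and remain strict best responses, with margin $\tau/2$.

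**Lemma 4.2** With probability $1-n^{-2}$, the following holds in every chart. At most $\log^7n$ players are unstable, and each interval of length $\tau$ contains mixed branches of at most $\log^7n$ stable players.

The proof is in the appendix. From now on we consider only $L_0$-cells for which this conclusion holds.

Let $x$ be an equilibrium, and choose a regime for it, using the large-variance regime only if $V(x)\ge L_0^2$. Its chart is given by the first member of the cover that is close to the law of its count. Its *base core* $C_0$ consists of the unstable players and the players whose strategies lie in no side.

By (1), every other player is within $\mathrm{poly}\cdot2^{-L_0}$ of one of her branches. The *part* of $x$ on a side $s$ is the set of pairs (player, branch) for the players outside $C_0$ who mix on $s$.

Below, $L$ is a fixed power of $\lceil\log n\rceil$ that is at least $L_1=\lceil\log n\rceil^{10}$. Every fixed power of $L$ is then less than $n$. An *$L$-list* assigns to each $L$-cell a set of at most $2^L$ triples (chart, side, part). We say that $x$ is *listed on $s$* if its triple for $s$ is in the set. The proof has two stages.

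**Stage 1:** We define when $x$ is *$L$-rich* on a side, which makes case (ii) of the introduction precise, and we show that exceptions are rare.

**Proposition 4.3** There is an $L^{120}$-list in which every equilibrium with $|C_0|\le L$ is listed on each side on which it is not $L$-rich.

**Stage 2:** We show that both possibilities lead to a regular equilibrium.

**Proposition 4.4** Fix an $L$-list. Except with probability $n^{-2}$, the game has a $2^{-L^{20}}$-regular equilibrium whenever it has an equilibrium $x$ with $|C_0|\le L$ that satisfies one of the following.

(A) It is listed on every side.

(B) It is $L$-rich on a nonempty set of sides and listed on the remaining ones. Moreover, $V(x)\le L$ in the small-variance regime, and $V(x)\ge L^{20}$ in the large-variance regime.

*Proof of Theorem 3.1:* Put $L_{i+1}=L_i^{121}$. As the $L_i$-list, take the union of the lists given by Proposition 4.3 for $L_1,\dots,L_{i-1}$. Apply Proposition 4.4 with $L_1,\dots,L_4$. Together with Lemma 4.2, the failure probability is $O(n^{-2})$. Let $x$ be any equilibrium.

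If $V(x)\ge L_1^{20}$, use the large-variance regime, where $|C_0|\le\log^7n$. Either $x$ is $L_1$-rich and (B) holds for $L_1$, or (A) holds for $L_2$.

Otherwise use the small-variance regime, where $|C_0|\le\log^7n+18V(x)\le L_2$. If $x$ is $L_2$-rich on both sides, then (B) holds for $L_2$. If not, one side is in the $L_3$-list. Then either the other side is $L_3$-rich and (B) holds for $L_3$, or (A) holds for $L_4$.

In every case there is a $2^{-L_4^{20}}$-regular equilibrium. ∎

## 5 Details of Stage 1

Fix the parameters
$$K_0=2^{L^{10}},\quad K=2^{L^{11}},\quad b_j=100(j+1)L^{11}\ \ (0\le j\le L^4),\quad d=L^{19},\quad t=d^6.$$
Fix a chart and an $L_0$-cell. In the definitions below, $\vartheta$ ranges over the contexts in the chart with $|C|\le2L^2$.

A *group for the side $s$* consists of $t$ stable players, each with an ordered pair of distinct branches, at least one of which is a mixed branch on $s$. A *pattern* $\pi\in\{0,1\}^t$ selects one branch from each pair.

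Given a context and a game $g'$ in the cell, let $A(\pi)$ be the sum of the statistics of the selected branches, with all coordinates of index above $d$ deleted. This vector has dimension $O(d^2)$ and norm at most poly. We call $\pi$ *popular for $g'$* if, for every $\vartheta$, at least a $2^{-d^4}$ fraction of the patterns $\pi'$ satisfy $\|A(\pi')-A(\pi)\|\le2^{-d}$.

**Lemma 5.1** For every group and every $g'$, at most a $2^{-d}$ fraction of the patterns are not popular.

*Proof:* Take $2^{O(d^2)}$ representative contexts, for $b=2d$. For each one, cut the range of $A$ into $2^{O(d^3)}$ boxes of diameter $2^{-d-1}$. A pattern is popular unless, for some representative, its box holds less than a $2^{-d^4}$ fraction of the patterns. Such patterns form a fraction at most $2^{O(d^3)-d^4}$. ∎

Call $\pi$ *good* if, for each $1\le j\le L^4$, it is popular for all but a $2^{-d/2}$ fraction of the games in the $b_j$-cell of $g$. By Lemma 5.1 and averaging over $\pi$, every group has a good pattern.

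**Definition 5.2** An equilibrium $x$ is *$L$-rich on $s$* if two conditions hold. First, at least two players outside $C_0$ mix on $s$. Second, for every set $U\supseteq C_0$ of at most $3L^3t$ players, there is a group for $s$, disjoint from $U$, on which the branches of $x$ form a good pattern.

*Proof of Proposition 4.3:* Fix a chart, a side $s$, and a set $U$ of at most $3L^3t$ players that contains the unstable ones. Consider the assignments of branches to the players outside $U$ that form a good pattern on no group for $s$. Keep one such assignment for each part on $s$, and call the resulting family $\mathcal F$.

Define a *cube* like a group for $s$, but with any number of players, including none. A family *shatters* a cube if it realizes all its patterns. Let $q\le\mathrm{poly}$ bound the number of triples consisting of a player and two of her branches.

We claim that a subfamily of $\mathcal F$ with at least $(4q)^k$ members shatters at least $2^k$ cubes. This is clear for $k=0$. For $k\ge1$, split the members into pairs. The two members of a pair have different parts, so they differ at some player where one of them mixes on $s$. At least $(4q)^{k-1}$ pairs differ at the same player $i$, with the same two branches.

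These pairs give two subfamilies, each constant at $i$. By induction each shatters at least $2^{k-1}$ cubes, none of which involves $i$. A cube shattered by both yields a further cube, obtained by adding $i$. This proves the claim.

Since every group has a good pattern, $\mathcal F$ shatters no cube with $t$ players. It therefore shatters at most $(q+1)^t$ cubes, and $|\mathcal F|\le2^{O(t\log^2n)}$.

Now list the parts of the members of $\mathcal F$, extended in all possible ways to $U$, for all charts, sides and sets $U$. Also list all parts with at most one player. This gives at most $2^{L^{120}}$ triples, and they depend only on the $b_{L^4}$-cell of $g$. By Definition 5.2, they include every part that is not rich. ∎

## 6 Details of Stage 2

### 6.1 The Case That Every Side Is Listed

Condition on the $L$-cell, so that the list is fixed. The *type* of an equilibrium satisfying (A) records:

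- its chart, its base core and its parts;
- the number of non-core players with $x_i=1$;
- for each core player, her support, and her strategy to within $2^{-L_0}$.

There are at most $2^{L^2}$ types. For each type that occurs in the cell, fix one game and one equilibrium $x^0$ of that type.

Introduce a variable $v_i=x_i$ for each mixed player, and a slack variable $v_c$ for each pure core player. Let $k$ be the number of variables. Define $\Psi:\mathbb R^k\to\mathbb R^k$ by $\Psi_i=F_i$ for mixed players and $\Psi_c=F_c-v_c$ for pure core players. By anonymity, $\Psi$ is determined by the type and the game.

Every equilibrium of this type gives a zero of $\Psi$ in the box where $|v_i-x_i^0|<2^{-L_0/2}$ for mixed players and $|v_c|<4$ for slacks. Put $\kappa=2^{-L^3}$. Call $v$ *bad* if $D\Psi(v)$ has a singular value at most $\kappa$, or if some core coordinate of $v$ is within $\kappa$ of $0$ or $1$.

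A zero that is not bad, and comes from an equilibrium, makes that equilibrium $\kappa$-regular. Indeed, $J^{-1}$ is a block of $(D\Psi)^{-1}$, and the non-core players have margins $1/\mathrm{poly}$.

Let $D^0$ be the derivative at the reference game and equilibrium. By Lemma 2.3(a), there is a subspace $E$ of codimension $r\le2L$, whose vectors vanish on the core, such that $\|D^0v\|\ge\tau\|v\|/4$ for $v\in E$. Let $\Pi$ be the orthogonal projection onto $D^0E$.

On the box, and for all games in the cell, $D\Psi$ is within $\mathrm{poly}\cdot2^{-L_0/2}$ of $D^0$. Hence
$$v\mapsto(u,u')=(\Pi\Psi(v),\ \mathrm{proj}_{E^\perp}v)$$
is a diffeomorphism onto its image, with Lipschitz constant poly in both directions. In these coordinates $\Psi(u,u')=(u,\psi_u(u'))$, where $\psi_u$ is a poly-Lipschitz map between $r$-dimensional spaces.

Fix $u$. Where $D\Psi$ has a singular value at most $\kappa$, we have $|\det D\psi_u|\le\kappa\,\mathrm{poly}^r$. The core coordinates are among the coordinates $u'$, so the other bad points have $r$-volume at most $\kappa\,\mathrm{poly}^r$. By the area formula, the image of all bad points under $\psi_u$ has $r$-volume at most $\kappa\,\mathrm{poly}^r$.

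Now add to each gain table an independent constant, uniform on $[0,\lambda]$ with $\lambda=2^{-2L}$. By Fact 4.1, this changes the law of the game by at most $\mathrm{poly}\cdot2^{-L}$. It translates $\Psi$ by a uniform point of a cube of side $\lambda$. The projection of that cube under $\Pi$ has volume at most $\binom kr\lambda^{k-r}$.

By Fubini's theorem, the translated map has a bad zero with probability at most $\kappa(\mathrm{poly}/\lambda)^r\le\kappa2^{5L^2}$. Summing over the types, the failure probability in case (A) is at most $2^{6L^2-L^3}+\mathrm{poly}\cdot2^{-L}\le n^{-3}$.

### 6.2 The Case That Some Side Is Rich

Let $x$ satisfy (B), and call the sides in the chosen nonempty set *rich*. The error in (1) is at most $2^{-d}$. We need five lemmas. All but the fourth are proved in the appendix.

Let $N$ be the matrix on $M$ with zeros on the diagonal and ones elsewhere. For $P\subseteq M$, let $J^P$ be $J$ with its rows in $P$ replaced by those of $N$. This is the Jacobian of the game in which the players of $P$ have the gain table $m\mapsto m$.

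**Lemma 6.1** There is a set $P\subseteq M$ with $|P|\le L^2$ and $\|J^P(x)^{-1}\|\le2^{L^3}$.

Put $C=C_0\cup P$, and let $\vartheta^*=(C,x_C,n_1,y^*)$ be the context of $x$ with this core. Let $\mu\in\mathcal Y$ have coordinates $\mu_{s,1}=\nu_s'(1)$ and zeros elsewhere. Then $\langle\mu,\phi(p)\rangle=p-e(p)$, so $\mu$ measures the expected count. Define $\mathcal L:\mathcal Y\to\mathcal Y\oplus\mathbb R^C\oplus\mathbb R$ by
$$\mathcal L\Theta=\Big(\sum_{i\notin C}X_i\Theta-\Theta,\ \ (\langle\nabla_yf_c,\Theta\rangle)_{c\in C},\ \ \langle\mu,\Theta\rangle\Big).$$
Everything here is evaluated at $\vartheta^*$ and at the branches of $x$.

Let $W$ be the spectral subspace of $\mathcal L\mathcal L^*$ for the interval $[0,K_0^{-2}]$. Every $v\in W^\perp$ equals $\mathcal L\Theta$ for some $\Theta$ with $\|\Theta\|\le K_0\|v\|$. So errors in $W^\perp$ can be corrected by moving $y$. The next two lemmas show that the players on the rich sides can affect every direction in $W$.

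**Lemma 6.2** Except with probability $n^{-3}$, the following holds for every $x$ as in (B) and every $C\supseteq C_0$ with $|C|\le2L^2$. Each unit vector $(w,\alpha)\in W$, where $w\in\mathcal Y$, has $|w_{s,j}|\ge1/K_0$ for some rich side $s$ and some $j\le L^9$.

In particular, $\dim W\le2L^9$.

**Lemma 6.3** Suppose $\|w\|\le1$ and $|w_{s,j}|\ge1/K_0$ for some $j\le L^9$. Take any group for $s$, any context in the chart and any game $g'$ in the $L_0$-cell. Then at least half of the players in the group, with branches $p_i^0,p_i^1$, satisfy
$$\big\|\nabla_{g'_i}\langle w,\phi(p_i^1)-\phi(p_i^0)\rangle\big\|\ge K^{-1/2}.$$

For a vector $\chi$ of the same dimension as $A$, and a player $i$ of a group, let $\theta_i$ be the inner product of $\chi$ with the difference of her two truncated statistics. Call $\chi$ *visible* if $\|\nabla_{g_i'}\theta_i\|\ge\|\chi\|/K$ for at least half of the players. The group is *$j$-mixing for $g'$* if, for every $\vartheta$ and every visible $\chi$ with $K^22^{b_{j-1}}\le\|\chi\|\le2^d$,
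$$\big|\mathbb E_\pi e^{\mathrm i\langle\chi,A(\pi)\rangle}\big|=\prod_i|\cos(\theta_i/2)|\le e^{-t/5000}.$$

The groups we use depend on the game, and may fail to be mixing at any given scale. They cannot fail at all scales.

**Lemma 6.4** Except with probability $n^{-3}$, the following holds for every chart and every collection of at most $2L^3$ groups. For some $1\le j\le L^4$, all the groups are $j$-mixing for all but an $e^{-t/20}$ fraction of the games in the $b_j$-cell of $g$.

*Proof:* Fix a group and a $b_{j-1}$-cell, and let $g'$ be uniform in the cell. Choose a net of $2^{O(d^3)}$ pairs $(\vartheta,\chi)$ that reproduces every $\theta_i$ and its gradient to within $0.01$.

Consider a net point that approximates a visible vector for some game in the cell. Second derivatives of $\theta_i$ are at most $\mathrm{poly}\cdot\|\chi\|$, and the cell has diameter at most $\mathrm{poly}\cdot K^{-100}$. So at least half of the players have a table entry in which the partial derivative of $\theta_i$ has size at least $\|\chi\|/(2nK)$ and varies by at most one percent over the cell.

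As this entry crosses its range, $\theta_i$ moves monotonically by more than $100$. Hence $\theta_i$ is within $0.1$ of $2\pi\mathbb Z$ with probability at most $1/10$. The players' tables are independent. So, except with probability $2^{\lceil t/2\rceil}10^{-t/4}\le e^{-t/5}$, at least $t/4$ of the $\theta_i$ are farther than $0.1$ from $2\pi\mathbb Z$. A union bound over the net shows that the group fails to be $j$-mixing with probability at most $e^{-t/6}$.

Now fix the collection, and let $E_j$ be the event that the conclusion fails for $j$. It depends only on the $b_j$-cell. By Markov's inequality, its probability given the $b_{j-1}$-cell is at most $2L^3e^{-t/6+t/20}\le e^{-t/10}$. All the $E_j$ therefore occur with probability at most $e^{-L^4t/10}$. There are only $n^{O(L^3t)}$ choices of chart and collection. ∎

**Lemma 6.5** Let $Z$ be a finitely supported random vector, and let $\Pi$ be a linear map of norm at most 1 from its space to $W$. Assume both dimensions are at most $t$, and let $2^{-d/2}\le\delta\le\epsilon\le r$. Suppose that:

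- $\Pr[\|Z\|\le2^{1-d}]\ge2^{-2d^4}$;
- $|\mathbb Ee^{\mathrm i\langle\Pi^*\xi+\zeta,Z\rangle}|\le e^{-t/5000}$ whenever $1/\epsilon<\|\xi\|\le t/\delta$ and $\|\zeta\|\le t/r$.

Then for every $v\in W$ with $\|v\|\le\epsilon$, some value of $Z$ satisfies $\|\Pi Z-v\|\le t\delta$ and $\|Z\|\le tr$.

Assume that $g$ satisfies the conclusions of Lemmas 6.2 and 6.4. By Definition 5.2 we can choose, one at a time, $L^3$ groups for each rich side on which $x$ forms good patterns. We choose them pairwise disjoint and disjoint from $C$. Let $j$ be given by Lemma 6.4, and put $\rho=2^{-b_j}\le K^{-200}$.

From here on, $g$, $x$, $P$, $\mathcal L$ and the groups are fixed. Let $g'$ be uniform in the $b_j$-cell of $g$. We show that $g'$ has a regular equilibrium with probability at least $1-2^{-L}$.

*Constructing an approximate equilibrium.* Except with probability $2^{-L-1}$, all the groups are $j$-mixing for $g'$ and all their patterns are popular for $g'$. Suppose this holds.

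For a mixed core player, let $\tilde x_c$ be the point of $[\rho,1-\rho]$ nearest to $x_c$, and put $\gamma_c=0$. For a pure core player, let $\tilde x_c=x_c$ and $\gamma_c=F_c(x)+(2x_c-1)\rho$. For an assignment $\beta$ of branches to the non-core players, put $\vartheta=(C,\tilde x_C,n_1,y)$ and define, in the game $g'$,
$$\Phi_\beta(y)=\Big(\sum_{i\notin C}\phi(p_i^\beta(\vartheta))-y,\ \ (f_c(\vartheta)-\gamma_c)_{c\in C},\ \ \langle\mu,y-y^*\rangle\Big).$$

We start from $y=y^*$ and the branches of $x$, and perform $L^3$ phases. Put $\epsilon_l=K\rho^{1+l/5}$. After $l$ phases we maintain two properties.

1. $\|\Phi_\beta(y)\|\le\epsilon_l$.
2. Both $y$ and the sum of the non-core statistics are within $K^7\rho$ of their values for $x$ in the game $g$.

Both hold initially. Property 2 keeps $\vartheta$ in the chart and gives $\|D\Phi_\beta(y)-\mathcal L\|\le\sqrt\rho$. It also keeps the integer $\sum_{i\notin C}e(p_i^\beta)$ equal to $n_1$.

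In a phase, write $\epsilon=\epsilon_l$, and take one unused group for each rich side. Let $\pi$ be the current pattern on their union. Let $Z=A(\pi')-A(\pi)$ for a uniform $\pi'$, evaluated at the current context. Let $\Pi$ extract the $\phi$-component of $Z$, regard it as a vector in $\mathcal Y\oplus\mathbb R^C\oplus\mathbb R$, and project it onto $W$.

We apply Lemma 6.5 with $\delta=\epsilon\rho^{1/4}/t$ and $r=K^3\epsilon$. Its first hypothesis is popularity. For the second, put $\chi=\Pi^*\xi+\zeta$, and note that $\|\zeta\|\le t\|\xi\|/K^3$. By Lemmas 6.2 and 6.3, half of the players in one of the groups satisfy
$$\|\nabla\theta_i\|\ge\tfrac12K^{-1/2}\|\xi\|.$$
So $\chi$ is visible for that group. Since $\|\nabla\theta_i\|\le\mathrm{poly}\cdot\|\chi\|$, we also have
$$2^d\ge\|\chi\|\ge\|\xi\|/K\ge1/(K^2\rho)\ge K^22^{b_{j-1}}.$$
The second hypothesis now follows from mixing.

Take $v$ to be the negative of the $W$-component of $\Phi_\beta(y)$, and switch to the pattern supplied by Lemma 6.5. Call the new assignment $\beta'$. Truncation costs only $\mathrm{poly}\cdot2^{-d}$. So $\Phi_{\beta'}(y)$ has norm at most $K^4\epsilon$, and its $W$-component has norm at most $2t\delta$.

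Choose $\Theta$ with $\|\Theta\|\le K^5\epsilon$ such that $\mathcal L\Theta$ cancels the $W^\perp$-component. Then
$$\|\Phi_{\beta'}(y+\Theta)\|\le2t\delta+\mathrm{poly}\cdot\sqrt\rho\,K^5\epsilon\le3\rho^{1/4}\epsilon\le\epsilon_{l+1}.$$
The switch and the step move $y$ and the sum of the statistics by at most $\mathrm{poly}\cdot K^5\epsilon_l$. These amounts decrease geometrically, so Property 2 is preserved.

After the last phase, let $x'$ be the profile in which the core plays $\tilde x_C$ and each other player plays $p_i^\beta(\vartheta)$. Its context is within $\epsilon_{L^3}$ of $\vartheta$, and its variance is within 1 of $V(x)$. In the game $g'$ it has the following properties.

- It satisfies the inequalities of Definition 2.1 with margin $\rho/2$, and $|F_i(x')|\le\rho^{L^3/5}$ for its mixed players.
- For $c\in P$, the sum $\sum_{i\ne c}x_i'$ is within $\rho^{L^3/5}$ of $m_c:=\sum_{i\notin C}x_i+\sum_{i\in C\setminus c}\tilde x_i$. This number does not depend on $g'$.
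- $\|J^P(x')^{-1}\|\le K$. This follows from Lemma 6.1, Property 2 and two applications of Lemma 2.3(b), with the tables of $P$ replaced by $m\mapsto m$.

*Tilting the tables.* For $c\in P$, let $\xi_c$ be independent and uniform on $[0,\rho^2]$, and put
$$g''_c(m)=g'_c(m)+\xi_c(m-m_c).$$
Leave the other tables unchanged. By Fact 4.1, the laws of $g''$ and $g'$ differ by at most $\mathrm{poly}\cdot\rho$. By the choice of $m_c$, each $F_c(x')$ changes by at most $\rho^{L^3/5}$.

The new Jacobian $J''$ is obtained by adding $\xi_c$ times row $c$ of $N$ to row $c$. So $J''\,J^P(x')^{-1}$ agrees with the identity in the rows outside $P$, and its $P\times P$ block is a fixed matrix plus $\mathrm{diag}(\xi)$. All its entries are at most $\mathrm{poly}\cdot K$.

Expand the determinant of that block in one $\xi_c$ at a time. With probability at least $1-2|P|\rho$, it has absolute value at least $\rho^{3|P|}$. In that event $\|(J'')^{-1}\|\le\rho^{-5L^2}$, and $x'$ is a $\rho^{5L^2}$-certificate for $g''$. By Fact 2.2, $g''$ has a $2^{-L^{20}}$-regular equilibrium. The failure probabilities sum to less than $2^{-L}$.

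### 6.3 Concluding Stage 2

Call a cell *safe* if at most a $2^{-L}$ fraction of its games lack a $2^{-L^{20}}$-regular equilibrium. Section 6.2 shows that, outside the events excluded in Lemmas 6.2 and 6.4, a game with an equilibrium satisfying (B) lies in a safe $b_j$-cell for some $1\le j\le L^4$.

For each $j$, the probability of lying in a safe $b_j$-cell and lacking such an equilibrium is at most $2^{-L}$. Adding the bound of Section 6.1, the total failure probability is at most $3n^{-3}+L^42^{-L}\le n^{-2}$. This proves Proposition 4.4. ∎

# APPENDIX

## A Missing Proofs

*Proof of Lemma 4.2:* Fix a chart and a player, and let $h(p)=g_i[G^\circ/\ell_p]$. Its first two derivatives are $O(n)$. If the player is unstable, then $|h|\le2\tau$ at an endpoint of a side, or $|h|+|h'|\le2\tau$ somewhere.

Add a uniform constant from $[0,n^{-6}]$ to $g_i$. This adds the same constant to $h$, and changes the law of $g_i$ by at most $n^{-4}$. Cut the sides into intervals of length about $\sqrt\tau$. If one of them contains a point with $|h'|\le2\tau$, its image under $h$ has length $O(n\tau)$. The constants that cause instability therefore have measure $O(n\sqrt\tau)$, and the player is unstable with probability at most $n^{-3}$.

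Likewise, a mixed branch in a fixed interval of length $2\tau$ forces $|h|=O(n\tau)$ at a fixed point. This also has probability at most $n^{-3}$.

The players are independent, so either event occurs for more than $\log^7n$ of them with probability at most $n^{-2\log^7n}$. Take a union bound over the charts and $O(1/\tau)$ intervals. ∎

*Proof of Lemma 6.1:* Richness gives $|M|\ge2$, so $N^{-1}=-I+\mathbf 1\mathbf 1^T/(|M|-1)$. Apply Lemma 2.3(a) with the core $C_0$, and write
$$Q:=-\Lambda^{-1}JN^{-1}=I+B'.$$
Then $\|B'\|\le\mathrm{poly}$, and all but $O(L)$ singular values of $B'$ are at most $n^{-2}$. By Weyl's inequality between products of eigenvalues and products of singular values, all but $O(L)$ eigenvalues of $B'$ have modulus at most $1/n$.

Let $f(\lambda)=\det(Q+\lambda I)=\sum_kf_k\lambda^k$. The singular value bounds give $|f|\le n^{O(L)}$ for $|\lambda|\le1/n$. Hence $|f_k|\le n^{O(L)}n^k$.

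Choose $\lambda_0\in[0,1/(2n)]$ at distance at least $n^{-2}$ from the $O(L)$ zeros of $f$ that come from the exceptional eigenvalues. Then $|f(\lambda_0)|\ge n^{-O(L)}$. The terms with $k>L^2$ contribute at most $n^{O(L)}2^{-L^2}$, so $|f_k|\ge n^{-O(L)}$ for some $k\le L^2$.

The coefficient $f_k$ is the sum of the principal minors of $Q$ obtained by deleting $k$ indices. So for some $P$ of size $k$, the minor on $M\setminus P$ has size at least $n^{-O(L^2)}$. The product of any subset of the singular values of that submatrix is at most $n^{O(L)}$. Its inverse therefore has norm at most $n^{O(L^2)}$.

Finally, $J^PN^{-1}$ agrees with the identity in the rows of $P$ and with $-\Lambda Q$ in the other rows. Thus $\|(J^P)^{-1}\|\le n^{O(L^2)}\le2^{L^3}$. ∎

*Proof of Lemma 6.2:* Condition on the $L$-cell, and put $\epsilon=2^{-2L}$. Suppose that a unit vector $(w,\alpha)\in W$ violates the conclusion. Write $\alpha=((\alpha_c)_{c\in C},\alpha_0)$ and $w(p)=\langle w,\phi'(p)\rangle$.

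For each mixed player $i\notin C$, put
$$p_i=p_i(\vartheta^*),\qquad\alpha_i=-w(p_i)/\partial_ph_i(\vartheta^*,p_i),\qquad G_i=G_{\vartheta^*}/\ell_{p_i}.$$
For $c\in C$, let $G_c$ be $G_{\vartheta^*}$ with the factor of $c$ omitted. Summing over all these players, define
$$\mathcal E(H)=\sum_i\alpha_i\,g_i[G_iH]+\alpha_0H'(1).$$
Coordinate $(s,j)$ of $\mathcal L^*(w,\alpha)$ equals $(-1)^{j+1}\mathcal E(\nu_s^j)/j-w_{s,j}$, and $\|\mathcal L^*(w,\alpha)\|\le1/K_0$. Fix a rich side $s$. Our assumption gives
$$|\mathcal E(\nu_s^j)|\le2j/K_0\qquad(1\le j\le L^9).\tag{3}$$
It also gives $|\alpha_i|\le\mathrm{poly}\cdot2^{-L^9}$ for every non-core player who mixes on a rich side.

Some player $i^*$ has $|\alpha_{i^*}|\ge1/\mathrm{poly}$. Otherwise (3) with $j=1$ would make $\alpha_0$ small, and the formula for $\mathcal L^*$ would make $w$ small, contradicting the unit norm.

We next turn (3) into a statement about shifts of the count. Let $\hat z=z$ if $e=0$ on $s$, and $\hat z=z^{-1}$ otherwise. Put $\Delta=\lceil20\sqrt{V(x)+1}\rceil$. For $a\le L^4\Delta$, expand
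$$\hat z^a-1=\sum_{j\ge1}\binom aj(\hat z-1)^j.$$
By (3), the terms with $j\le L^9$ contribute at most $(4n)^{L^9+2}/K_0$ to $\mathcal E(\hat z^a-1)$. In the small-variance regime there are no other terms. In the large-variance regime, (2) gives
$$|G_i|\,|z-1|^j\le2\big(j/(V(x)-1)\big)^{j/2}.$$
So a term with $j>L^9$ contributes at most $\mathrm{poly}\cdot(90L^4/\sqrt j)^j\le\mathrm{poly}\cdot2^{-j}$. In both regimes,
$$|\mathcal E(\hat z^{l\Delta}-1)|\le\epsilon\qquad(1\le l\le L^4).\tag{4}$$

We show that (4) is unlikely by a union bound. Make a *record* of:

- the chart, $C$, the rich sides, the listed parts, $s$, $\Delta$ and $i^*$;
- to accuracy $\epsilon$, the context $\vartheta^*$, the first $2L$ coordinates of $w$ on each side, $\alpha$ and $\alpha_{i^*}$;
- a random variable $S'$ from the $\epsilon$-cover [14] that is close in law to $S_{-i^*}$.

There are $2^{O(L^3)}$ records. Non-core players on rich sides contribute at most $\epsilon$ to (4). For any other player $i\ne i^*$, the record and $g_i$ determine her term to within $\mathrm{poly}\cdot\epsilon$. This is because a non-core player's branch is specified by the listed part.

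Fix a record and all tables except $g_{i^*}$. Then (4) confines each of the $L^4$ linear forms
$$\mathbb E\,g_{i^*}(S'\pm l\Delta)-\mathbb E\,g_{i^*}(S')$$
to a fixed interval of length $\mathrm{poly}\cdot\epsilon$. Arguments are taken modulo $n$, and the sign is that of the exponent in $\hat z$.

Consider the open intervals of length $\Delta$ centered at $\mathbb ES_{-i^*}\pm l\Delta$, for $0\le l\le L^4$. They are disjoint modulo $n$. By Chebyshev's inequality, $S'\pm l\Delta$ lies in the $l$-th one with probability at least $0.98$. Evaluating the forms on the indicators of the intervals with $l\ge1$ gives a matrix within $0.04$ of the identity in the row-sum norm.

So, for every record that occurs, the $L^4\times n$ matrix of the forms has least singular value at least $1/\mathrm{poly}$. By the Cauchy–Binet formula, it has a maximal minor of size at least $\mathrm{poly}^{-L^4}$. The entries of $g_{i^*}$ are independent and uniform on intervals of length at least $2^{-L}/n$. Hence a given record satisfies the constraints with probability at most $(\mathrm{poly}\cdot\epsilon2^L)^{L^4}\le2^{-L^4}$. Summing over the records proves the lemma. ∎

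*Proof of Lemma 6.3:* On the side $s$, the function $w(p)=\langle w,\phi'(p)\rangle$ equals $\omega'\sum_jjw_{s,j}\omega^{j-1}$. This is analytic in $\omega$ and is $O(1)$ for $|\omega|\le7/8$.

Put $q=10L^{10}$. Suppose that at least $2q\log^7n$ players of the group have a mixed branch $p$ on $s$ with $|w(p)|\le K^{-1/4}$. By Lemma 4.2, we can choose $q$ of these branches whose values of $\omega$ are $\tau/8$ apart. Interpolate at these points, and use Hermite's remainder formula on the circle $|\omega|=7/8$. For $|\omega|\le1/4$ we get
$$|w|\le q(4/\tau)^qK^{-1/4}+O((4/5)^q)\le2^{-3L^{10}}.$$
Cauchy's estimate then gives $|w_{s,j}|<1/K_0$ for all $j\le L^9$, a contradiction.

So at least half of the players have a mixed branch $p$ on $s$ with $|w(p)|>K^{-1/4}$. Let $p'$ be the other branch of such a player. Up to sign, the derivative in question, in the direction of a table $v$, is
$$a\,v[G_\vartheta/\ell_p]-a'\,v[G_\vartheta/\ell_{p'}].$$
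Here $a=w(p)/\partial_ph_i(\vartheta,p)$. The number $a'$ is defined in the same way if $p'$ is mixed, and is zero otherwise.

The constant table $v=1$ gives $a-a'$. The table $v(m)=z_1^m$, with $z_1=e^{2\pi\mathrm i/n}$, gives
$$G_\vartheta(z_1)\big(a/\ell_p(z_1)-a'/\ell_{p'}(z_1)\big).$$
By (2) we have $|G_\vartheta(z_1)|\ge1/2$, and $|p-p'|\ge1/\mathrm{poly}$. So one of these two values has modulus at least $|a|/\mathrm{poly}$. Taking real and imaginary parts, the gradient has norm at least $K^{-1/4}/\mathrm{poly}\ge K^{-1/2}$. ∎

*Proof of Lemma 6.5:* For $u\in W$, put
$$\Omega(u)=\mathbb E\exp\Big(-\frac{\|\Pi Z-u\|^2}{2\delta^2}-\frac{\|Z\|^2}{2r^2}\Big)=\mathbb E\cos\big(\langle\Pi^*\xi+\zeta,Z\rangle-\langle\xi,u\rangle\big).$$
In the last expression, $\xi$ and $\zeta$ are independent centered Gaussian vectors with covariances $\delta^{-2}I$ and $r^{-2}I$.

Let $\Omega_0$ be the contribution of $\|\xi\|\le1/\epsilon$ to that expression. By the second hypothesis and Gaussian tail bounds,
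$$|\Omega-\Omega_0|\le e^{-t/5000}+2e^{-t}.$$
By the first hypothesis, $\Omega_0(0)\ge2^{-2d^4-2}$.

Write $v=\lambda_0\epsilon\hat v$, with $\hat v$ a unit vector and $0\le\lambda_0\le1$. Let $f(\lambda)=\Omega_0(\lambda\epsilon\hat v)$. All derivatives of $f$ are bounded by 1 on the real line.

Interpolate $f$ at $q=2d^4$ equally spaced points of $[\lambda_0,\lambda_0+\delta/\epsilon]$, and evaluate at 0. The remainder is at most $2^q/q!\le f(0)/2$. Each Lagrange basis polynomial is at most $(2q\epsilon/\delta)^q\le2^{dq}$ in absolute value at 0. So $|f|\ge2^{-3d^5}$ at one of the nodes.

Since $t=d^6$, there is a point $u$ within $\delta$ of $v$ with $\Omega(u)\ge2^{-3d^5-1}$. Some value of $Z$ must then satisfy $\|\Pi Z-u\|\le3d^{5/2}\delta$ and $\|Z\|\le3d^{5/2}r$, which proves the lemma. ∎
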